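\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\journal{}

\begin{document}
\begin{frontmatter}
\title{The critical parameter of a second order dynamical system for maximal comonotone inclusions in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large $\beta$ may be in the system
$\ddot x+\frac{d}{dt}\A_\eta x+\frac{\alpha}{t}\dot x+\frac{\beta}{t}\A_\eta x=0$,
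where $\alpha,\beta>1$ and $\A_\eta$ is the Yosida regularization of a maximal comonotone operator with a nonempty bounded set of zeros. The usual convergence theory assumes $\beta\le\alpha-1$, and in infinite dimensions trajectories can be unbounded as soon as $\beta>\alpha$. We prove that in $\R^n$, for all sufficiently large $n$, the critical value of $\beta$ is exactly
$$\alpha+1+\frac{1}{2^{\lfloor n/2\rfloor}-2}.$$
Below this value every trajectory approaches the solution set. Above it, a trajectory and its residual can both tend to infinity, even when the zero is unique. In particular, the method works in every finite dimension if and only if $\beta\le\alpha+1$. The discrete version of the system has the same critical value.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\Hh$ be a real Hilbert space and let $\A:\Hh\to2^{\Hh}$ be a maximal comonotone operator. We are concerned with the problem
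\begin{equation}\label{problem}
\text{find } x^*\in\Hh \text{ with } 0\in\A(x^*).
\end{equation}
In the monotone case the classical method for \eqref{problem} is the proximal point algorithm \cite{Rock}. Kim \cite{Kim} accelerated it by inertial and correction terms and obtained the residual rate $O(1/k)$. Maing\'e \cite{Mainge} proved the rate $o(1/k)$ and weak convergence for a related scheme. Bo\c t and Nguyen \cite{BN} obtained the same conclusions for their fast Krasnosel'ski\u{\i}--Mann iteration.

In continuous time, Attouch and Peypouquet \cite{AP} combined vanishing damping with a Yosida parameter that grows quadratically, and Attouch and L\'aszl\'o \cite{AL} added a Newton-like correction. Tan, Hu and Fang \cite{THF} kept the Yosida parameter $\eta$ fixed and treated comonotone operators by means of
\begin{equation}\label{DS}
\mu(t)=\A_\eta x(t),\qquad
\ddot x(t)+\dot\mu(t)+\frac{\alpha}{t}\dot x(t)+\frac{\beta}{t}\mu(t)=0,\qquad t\ge t_0>0.
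\end{equation}
Their convergence analysis of \eqref{DS} and of its discretization assumes $1<\beta\le\alpha-1$. For monotone operators the choice $\beta=\alpha/2$ appears in the work of Bo\c t, Csetnek and Nguyen \cite{BCN}. Bo\c t, Chenchene and Fadili \cite{BCF} proved weak convergence and the rate $o(1/t)$ for $1<\beta<\alpha-1$, with any monotone Lipschitz map in place of $\A_\eta$. They also showed that, in this class, the rate fails at both endpoints. All these arguments are independent of the dimension.

The authors of \cite{THF} stress the importance of tuning $\beta$, and it is natural to ask at which value of $\beta$ the method stops working. Linear operators give two conflicting answers. In infinite dimensions they produce unbounded trajectories for every $\beta>\alpha$. In finite dimensions, when the zero is unique, they produce none, however large $\beta$ is (see Section \ref{sec:ex}). We show that for nonlinear operators on $\R^n$ the answer is
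\begin{equation}\label{crit}
\beta_n:=\alpha+1+\frac1{2^m-2},\qquad m:=\lfloor n/2\rfloor .
\end{equation}
More precisely, if $n\ge4$ and $\beta>\beta_n$, there is an operator with a unique zero and a trajectory along which $\|x(t)\|$ and $\|\mu(t)\|$ tend to infinity. If $n\ge n_0(\alpha)$ and $1<\beta<\beta_n$, then $\dist(x(t),\zer\A)\to0$ and $\|\mu(t)\|=o(t^{-1/2})$ whenever $\zer\A$ is nonempty and bounded. We know of no earlier convergence theorem for general operators with $\beta>\alpha$, and of no dimension-dependent threshold for these methods.

The following picture explains \eqref{crit}, although the proofs do not rely on it. Put $c=\beta-\alpha$. The system amplifies a rotation of angular velocity $\omega=e^{-T}$ like $t^c$, from the time $e^{T}$ until the time $e^{2T}$, when the cocoercivity of $\A_\eta$ stops it. To keep growing, the trajectory has to pass to a slower rotation in another plane. Monotonicity forbids a return to the first plane until $\|x(t)\|/t\approx t^{c-1}$ exceeds the residual $e^{(2c-1)T}$ reached there. Each plane doubles $\log t$, so $m$ planes suffice when $(c-1)2^m>2c-1$, that is, when $\beta>\beta_n$.

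Section 2 collects the preliminaries, and Section 3 gives a criterion for convergence. Section 4 proves convergence below $\beta_n$, and Section 5 constructs divergent trajectories above it. The discrete algorithm is treated in Section 6. Section 7 contains three examples.

\section{Preliminaries}

The resolvent and the Yosida regularization of $\A$ are $J^{\A}_\eta=(Id+\eta\A)^{-1}$ and $\A_\eta=(Id-J^{\A}_\eta)/\eta$. We write $a_\pm=\max\{\pm a,0\}$. The imaginary unit is $\ii$, the Hermitian product is $(\cdot\,|\,\cdot)$, and $\langle\cdot,\cdot\rangle$ is always a real inner product.

\begin{definition}(See \cite{BMW})
Let $\rho\in\R$. An operator $\A$ is $\rho$-comonotone if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ whenever $u\in\A x$ and $v\in\A y$. It is maximally $\rho$-comonotone if it has no proper $\rho$-comonotone extension. For $\kappa>0$, a $\kappa$-comonotone operator is single-valued and is called $\kappa$-cocoercive.
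\end{definition}

Throughout, $\rho\in\R$, $\eta>\max\{-2\rho,0\}$, $t_0>0$ and $\alpha>1$ are fixed, and $\kappa:=\rho+\eta>0$. The next fact is standard.

\begin{proposition}\label{bij}
The map $\A\mapsto\A_\eta$ is a bijection from the maximally $\rho$-comonotone operators onto the $\kappa$-cocoercive maps $\Hh\to\Hh$, and $\zer\A_\eta=\zer\A$.
\end{proposition}
\begin{proof}
We have $\A_\eta^{-1}=\A^{-1}+\eta Id$, which determines $\A$ from $\A_\eta$ and shows that the zeros agree. The operator $\A$ is maximally $\rho$-comonotone exactly when $\A^{-1}-\rho Id=\A_\eta^{-1}-\kappa Id$ is maximally monotone. By Minty's theorem \cite{BC}, this means that $\A_\eta$ is $\kappa$-cocoercive and everywhere defined.
\end{proof}

We may therefore work with the map $F:=\A_\eta$.

\begin{lemma}(See \cite{Kirsz,RTBG})\label{ext}
Let $\nu>0$. A $\nu$-cocoercive map $G$ from a subset of $\R^n$ to $\R^n$ has a $\nu$-cocoercive extension to $\R^n$.
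\end{lemma}
This is Kirszbraun's theorem, because $G$ is $\nu$-cocoercive if and only if $Id-2\nu G$ is nonexpansive.

\section{Reformulation and a criterion for convergence}

Our convergence results are stated under the hypothesis
\begin{equation*}
\begin{gathered}
\Hh=\R^n,\quad \A\text{ is maximally $\rho$-comonotone},\\
Z:=\zer\A\text{ is nonempty and bounded}.
\end{gathered}\tag{$H$}
\end{equation*}
After a translation we assume $0\in Z$, so that $\langle Fz,z\rangle\ge\kappa\|Fz\|^2$. Unless stated otherwise, $\beta>\alpha$. Set
$$c=\beta-\alpha,\qquad b=\beta-1>c,\qquad p=\dot x+\mu,\qquad u=x-\frac tc\,p .$$
Equation \eqref{DS} reads $t\dot p=c\dot x-\beta p$, and it is equivalent to
\begin{equation}\label{FO}
\dot x=-Fx+\frac ct(x-u),\qquad \dot u=\frac bt(x-u).
\end{equation}
Since $F$ is Lipschitz continuous, data given at any positive time determine a unique solution on $(0,+\infty)$. The energy $E=\|x\|^2+\frac cb\|u\|^2$ satisfies
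\begin{align}
\dot E&=-2\langle\mu,x\rangle+\frac{2c}{t}\big(\|x\|^2-\|u\|^2\big),\label{E1}\\
\frac{d}{dt}\big(t^{-2c}E\big)&=-2t^{-2c}\Big(\langle\mu,x\rangle+\frac{c(b+c)}{bt}\|u\|^2\Big)\le0.\label{E2}
\end{align}

\begin{theorem}\label{trap}
Under $(H)$, let $\beta>\alpha$ and let $x$ be a trajectory of \eqref{DS} with $\liminf_{t\to+\infty}E(t)/t^2=0$. Then
\begin{equation}\label{conv}
\dist(x(t),Z)\to0\quad\text{and}\quad\|\dot x(t)\|+\|\mu(t)\|=o(t^{-1/2}).
\end{equation}
\end{theorem}
\begin{proof}
{\it Step 1: Boundedness.} Choose $R>\max_{z\in Z}\|z\|$. By compactness, $a:=\min_{\|z\|=R}\langle Fz,z\rangle/R>0$. Monotonicity along rays gives $\langle Fz,z\rangle\ge a\|z\|$ for $\|z\|\ge R$. Hence
\begin{equation}\label{coer}
\langle Fz,z\rangle\ge\frac{2c}{t}(\|z\|^2-R^2)\qquad\text{if }\|z\|\le\frac{at}{2c}.
\end{equation}
By \eqref{E1}, $\dot E\le\frac{2c}{t}(2R^2-E)$ as long as $\|x\|\le at/(2c)$. Take $t_1$ with $\max\{E(t_1),2R^2\}<(at_1/(2c))^2$. Then $E\le\max\{E(t_1),2R^2\}$ on $[t_1,+\infty)$. Thus $x$ is bounded and $p=O(1/t)$.

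{\it Step 2: Convergence.} The set $Z$ is closed and convex, and $d=\dist(x,Z)$ satisfies
\begin{equation}\label{dist}
\tfrac12(d^2)'=\langle x-P_Zx,p-\mu\rangle\le Cd/t-\kappa\|\mu\|^2 .
\end{equation}
For every $\delta>0$, compactness gives a positive lower bound for $\|\mu\|$ on $\{d\ge\delta\}$. Therefore $d\to0$. Integrating \eqref{dist}, we get $\int_{t/2}^t\|\mu\|^2\to0$, and so $\int_{t/2}^t\|\dot x\|^2\to0$.

Since $\ddot x=\dot p-\dot\mu$ and $\langle\dot\mu,\dot x\rangle\ge0$, almost everywhere
$$\frac d{dt}\|\dot x\|\le\|\dot p\|\le \frac{|c|}{t}\|\dot x\|+\frac{C}{t^2}.$$
Hence $\|\dot x(t)\|\le C(\|\dot x(s)\|+1/t)$ for $s\in[t/2,t]$. Squaring and integrating in $s$ gives $t\|\dot x(t)\|^2\to0$. The estimate for $\mu=p-\dot x$ follows.
\end{proof}

\begin{remark}\label{small}
Under $(H)$, \eqref{conv} holds for all trajectories when $1<\beta\le\alpha$. If $c<0$, then \eqref{FO} is still valid, and $b\|x\|^2-c\|u\|^2$ has derivative $-2b\langle\mu,x\rangle+\frac{2bc}{t}\|x-u\|^2\le0$. If $c=0$, then $p=O(t^{-\beta})$ and $\frac d{dt}\|x\|\le\|p\|$. In both cases $x$ is bounded and $p=O(1/t)$, so Step 2 applies.
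\end{remark}

\section{Convergence analysis}

By Theorem \ref{trap}, we have to exclude trajectories with $E(t)\ge\delta t^2$. We shall show that such a trajectory has a large Fourier coefficient on most dyadic intervals, and that $2m+2$ of these coefficients are almost orthogonal. Two lemmas are needed.

For absolutely continuous $X,Y:[1,2]\to\R^n$, $N\in\mathbb Z$ and $\theta\in(0,1]$, put
\begin{gather*}
\widehat X(N)=\int_1^2X(s)e^{-2\pi\ii Ns}\,ds\in\mathbb C^n,\\
\Gamma_\theta(X,Y)=\int_1^2\!\!\int_1^2\big(\langle X'(s),Y(\tau)\rangle+\theta\langle X(s),Y'(\tau)\rangle\big)_-\,ds\,d\tau .
\end{gather*}
The first lemma is a quantitative relative of the classical fact that a contraction semigroup acts by isometries on its limit sets \cite{DS}. The trace inequality in its proof is the one behind the Welch bound \cite{Welch}.

\begin{lemma}\label{fourier}
Let $B\ge1$ and $\|X\|,\|Y\|\le B$ on $[1,2]$. There is a constant $C$, depending only on $B$, with the following properties.
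\begin{itemize}
\item[(i)] $|N-\theta N'|\,|(\widehat X(N)\,|\,\widehat Y(N'))|\le C(1+\Gamma_\theta(X,Y))$ for all $N,N'\in\mathbb Z$.
\item[(ii)] If $\Gamma_1(X,X)\le B$ and $\int_1^2\|X\|^2\ge1/B$, then $\|\widehat X(N)\|\ge1/(Cn)$ for some $N\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g(s,\tau)=\langle X(s),Y(\tau)\rangle$ and $Dg=\partial_sg+\theta\partial_\tau g$. Since $|\iint Dg|\le4B^2$, we have $\|Dg\|_{L^1}\le2\Gamma_\theta(X,Y)+4B^2$. The numbers
$$G_{N,N'}:=(\widehat X(N)\,|\,\widehat Y(N'))=\iint g(s,\tau)e^{-2\pi\ii(Ns-N'\tau)}\,ds\,d\tau$$
are the Fourier coefficients of $g$. Integration by parts gives
$2\pi|N-\theta N'||G_{N,N'}|\le\|Dg\|_{L^1}+4B^2$, which proves (i).

For (ii), take $Y=X$ and $\theta=1$, and extend $g$ periodically. Let $0<h<1$. Treating $[1,2-h]^2$ and its complement separately, we obtain $\|g(\cdot+h,\cdot+h)-g\|_{L^1}\le Ch$. As $g$ is bounded, Parseval's identity yields
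$$\sum_{N,N'}|G_{N,N'}|^2\,|e^{2\pi\ii(N-N')h}-1|^2\le Ch .$$
Let $L\ge1$ be an integer. If $|N-N'|\ge L$, the mean of the last factor over $h\in[0,1/L]$ is at least $1$. Hence $\sum_{|N-N'|\ge L}|G_{N,N'}|^2\le C/L$. On the other hand, with $\Sigma=\int_1^2XX^{\mathsf T}$,
$$\sum_{N,N'}|G_{N,N'}|^2=\iint g^2=\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Sigma)^2}{n}\ge\frac1{B^2n}.$$
For $L=\lceil2CB^2n\rceil$ we conclude that
$$\frac1{2B^2n}\le\sum_{|N-N'|<L}\|\widehat X(N)\|^2\|\widehat X(N')\|^2\le2LB^2\max_N\|\widehat X(N)\|^2 .$$
Since $X$ is real, the maximum is attained at some $N\ge0$.
\end{proof}

The second lemma is combinatorial, and it is the source of the number $2^m-2$. In the application, $y_k$ is the logarithm of $\sqrt{E}/t$ and $d_k$ is the logarithm of a frequency, up to an additive constant.

\begin{lemma}\label{pack}
Let $m\ge5$, $0<\varepsilon<1/(2^m-2)$ and $0\le P\le2^m/(10m)$. Let $\{y_k\}$ be a real sequence, bounded below, with $y_{k+1}-y_k\le\varepsilon$, and put $r=\limsup_k(\varepsilon-y_k/k)$. Let $d_k\ge2$ be integers with
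$$\limsup_{k\to+\infty}\frac{d_k}{k}\le\frac{1+Pr}{2}.$$
Then there is a set of $m+1$ indices in which every pair $k<l$ satisfies
\begin{equation}\label{chain}
l-d_l\ge k-d_k+2\qquad\text{and}\qquad y_l-y_k\le d_k .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that there is no such set. Note that $0\le r\le\varepsilon\le1/(4m)$ and $Pr\le1/10$. The function $f(k)=\min_{l\ge k}(l-d_l)$ is integer-valued and nondecreasing. It satisfies $f(k)\le k-2$, and $f(k)\ge k/4$ for large $k$.

Call $k$ a \emph{rise} if $f(k+1)>f(k)$, and a \emph{jump} if $f(k+1)\ge f(k)+2$. At a rise, $f(k)=k-d_k$. Suppose that $k$ is a rise, that $k'<k$, and that there are $s$ rises and no jumps strictly between $k'$ and $k$. Then $f(k)=f(k'+1)+s\le k'-1+s$, so
\begin{equation}\label{debt}
d_k\ge k-k'+1-s .
\end{equation}

{\it Step 1: The rises have density zero.} List them as $a_0<a_1<\cdots$ and put $g_j=a_j-a_{j-1}$. By \eqref{debt}, $g_j\le d_{a_j}$. No point belongs to $2m+1$ of the intervals $[a_j,a_j+g_j/\varepsilon]$. Otherwise, taking every second one of the corresponding rises would give $m+1$ indices satisfying \eqref{chain}.

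Consider consecutive rises spanning a distance $L$, with largest gap $G$. Adding the lengths of their intervals, we obtain $L/\varepsilon\le2m(L+G/\varepsilon)$, and so $G\ge L/(4m)$. Consequently, for large $L$, every block of $L$ consecutive indices contains a block of at least $L/(9m)$ indices without rises. Indeed, either its rises span at least $L/2$, or such a block is found at one of its ends.

Let $\pi(L)$ be the largest number of rises in a block of length $L$, and let $\vartheta=\limsup_L\pi(L)/L$. For $\delta>0$ we have $\pi(L)\le(\vartheta+\delta)L+C_\delta$ for all $L$. Applying this on both sides of the block without rises gives $\vartheta\le(\vartheta+\delta)(1-\frac1{9m})$. Hence $\vartheta=0$.

{\it Step 2: Intervals attached to the jumps.} Since $f(k)\ge k/4$ eventually, Step 1 shows that there are infinitely many jumps $T_0<T_1<\cdots$. Put $w_j=d_{T_j}-1$. By \eqref{debt} and Step 1,
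\begin{equation}\label{work}
T_j-T_{j-1}\le w_j+s_j,\qquad s_j\ge0,\qquad s_1+\dots+s_j=o(T_j).
\end{equation}
The hypothesis on $d_k$ then gives
\begin{equation}\label{double}
T_j\le(q+o(1))T_{j-1},\qquad q:=\frac2{1-Pr}\le\frac{20}9 .
\end{equation}

No point $z$ belongs to $m$ of the intervals $I_j=[y_{T_j},y_{T_j}+w_j]$. To see this, take the $m$ corresponding jumps together with the index immediately following the last one. The first inequality in \eqref{chain} holds whenever $k$ is a jump and $l>k$. The second holds because $y\le z+1$ at all these $m+1$ indices. This contradicts our supposition.

{\it Step 3: Packing the intervals.} Fix a large $J$. Colouring greedily in the order of the left endpoints, we split $I_1,\dots,I_J$ into $\nu\le m-1$ nonempty classes of pairwise disjoint intervals. Select the rightmost interval of each class. Let $j_1<\dots<j_\nu$ be the selected indices and put $\tau_l=T_{j_l}$. The total length $W$ of the unselected intervals satisfies
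\begin{equation}\label{W}
W\le\sum_{l=1}^\nu y_{\tau_l}+O(1).
\end{equation}

Set $j_0=0$, $\tau_0=T_0$ and $W_l=\sum_{j_{l-1}<j<j_l}w_j$. From \eqref{work} and \eqref{double} we get $\tau_l\le q(\tau_{l-1}+W_l)+o(T_J)$. Since $\sum_lW_l\le W$, this and \eqref{work} yield
\begin{equation}\label{tau}
\tau_l\le q^lW+o(T_J),\qquad T_J\le\tau_\nu+W+o(T_J).
\end{equation}
As $y_k\le\varepsilon k+O(1)$, \eqref{W} gives $W\le T_J/4+O(1)$. Thus $\tau_\nu\ge T_J/2$ for large $J$, and $T_J=O(W)$.

Now let $k\to+\infty$ along a sequence with $\varepsilon k-y_k=(r+o(1))k$, and let $J$ be the first index with $T_J\ge2k$. Then $k\le\tau_\nu\le T_J\le5k$. Since $l\mapsto\varepsilon l-y_l$ is nondecreasing,
$$y_{\tau_\nu}\le(\varepsilon-r/5)\tau_\nu+o(T_J).$$
Insert this and \eqref{tau} in \eqref{W}, divide by $W$, and pass to a subsequence on which $\nu$ is constant. We find
$$1\le\varepsilon(q+\dots+q^{\nu-1})+(\varepsilon-r/5)q^\nu .$$
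The right-hand side increases with $\nu$, so we may replace $\nu$ by $m-1$. Using $q^l\le2^l(1-Pr)^{-m}$ for $l\le m$, we arrive at
$$1-mPr\le(1-Pr)^m\le\varepsilon(2^m-2)-\frac{2^m}{10}\,r .$$
Because $mP\le2^m/10$, this contradicts $\varepsilon(2^m-2)<1$.
\end{proof}

\begin{theorem}\label{main}
For every $\alpha>1$ there is $n_0=n_0(\alpha)$ with the following property. Under $(H)$, if $n\ge n_0$ and $1<\beta<\beta_n$, then every trajectory of \eqref{DS} satisfies \eqref{conv}.
\end{theorem}
\begin{proof}
By Remark \ref{small} we may assume $\beta>\alpha$. By Theorem \ref{trap}, it suffices to derive a contradiction from $\liminf E(t)/t^2>0$. In that case $c\ge1$, by \eqref{E2}. Choose $\varepsilon$ with $c-1<\varepsilon<1/(2^m-2)$.

We have $1\le c\le2$ and $\alpha\le b\le\alpha+1$, and all constants $C,C_1,C_2$ below depend only on $\alpha$. We use a parameter $\lambda\le1/2$, to be fixed in Step 3 as a small constant times $n^{-12}$. The number $n_0\ge10$ is chosen so that $n\ge n_0$ implies
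\begin{equation}\label{n0}
\frac1{2^m-2}\le\frac\lambda2,\qquad P:=\frac2\lambda\le\frac{2^m}{10m}.
\end{equation}

{\it Step 1: Selection of dyadic intervals.} Fix a large $i_0$. For $i\ge i_0$ put
$$A_i=E(2^i)^{1/2},\qquad h_i=\log_2(A_i/2^i),\qquad \ell_i=c+\log_2(A_i/A_{i+1}).$$
Then $\ell_i\ge0$ by \eqref{E2}, $h_{i+1}-h_i=c-1-\ell_i$, and $\{h_i\}$ is bounded below. Hence $S_i:=\sum_{l=i_0}^i(\ell_l-\lambda)\to-\infty$. Set $S_{i_0-1}=0$. As in Pliss's lemma \cite{Pliss}, call $i\ge i_0$ \emph{good} if $S_i\le S_l$ for all $l<i$. List the good indices as $i_1<i_2<\cdots$.

A good index satisfies $\ell_i\le\lambda$. If $i<j$ are good, then $\ell_i+\dots+\ell_j\le\lambda(j-i+1)\le j-i$, and therefore $A_i\le A_j$. If they are consecutive good indices, then $S_{j-1}\ge S_i$, so $\ell_{i+1}+\dots+\ell_{j-1}\ge\lambda(j-i-1)$. It follows that $y_k:=h_{i_k}$ satisfies
$$y_{k+1}-y_k\le\varepsilon-\frac\lambda2(i_{k+1}-i_k-1)\le\varepsilon .$$
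Summing the first inequality, with $r$ as in Lemma \ref{pack}, gives
\begin{equation}\label{clock}
\limsup_{k\to+\infty}i_k/k\le1+Pr .
\end{equation}

{\it Step 2: Estimates on the good intervals.} For $s\in[1,2]$ let
$$X_i(s)=\frac{x(2^is)}{A_i},\qquad U_i(s)=\frac{u(2^is)}{A_i},\qquad M_i(s)=\frac{2^i\mu(2^is)}{A_i}.$$
We claim that, for small $\lambda$, good indices $i\le j$ and $N\in\mathbb Z$,
\begin{gather}
\|X_i\|\le C,\qquad\int_1^2\|X_i\|^2\ge\frac14,\label{w1}\\
\|\widehat X_i(N)\|\le C\lambda^{1/3}(1+|N|),\qquad |N|\,\|\widehat X_i(N)\|\le C_\kappa2^{i/2},\label{w2}\\
\Gamma_{2^{i-j}}(X_i,X_j)\le C(1+2^{h_j-h_i}).\label{w3}
\end{gather}
Here $C_\kappa$ may also depend on $\kappa$.

System \eqref{FO} becomes
$$X_i'=-M_i+\frac cs(X_i-U_i),\qquad U_i'=\frac bs(X_i-U_i).$$
By \eqref{E2}, the function $s^{-2c}(\|X_i\|^2+\frac cb\|U_i\|^2)$ decreases from $1$ to $4^{-\ell_i}\ge1/2$, and
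$$\int_1^2\big(\langle M_i,X_i\rangle+\|U_i\|^2\big)\le C\lambda .$$
This proves \eqref{w1}.

The function $U_i$ is bounded by $C$ and is $C$-Lipschitz, so $\int\|U_i\|^2\le C\lambda$ implies $\sup\|U_i\|\le C\lambda^{1/3}$. Writing $X_i=U_i+\frac sbU_i'$ and integrating by parts gives the first bound in \eqref{w2}. Cocoercivity gives $\kappa\|M_i\|^2\le2^i\langle M_i,X_i\rangle$. Thus $\int\|X_i'\|\le C_\kappa2^{i/2}$, and another integration by parts gives the second bound.

Finally, let $\theta=2^{i-j}$. Multiplying the monotonicity inequality for $x(2^is)$ and $x(2^j\tau)$ by $2^i/(A_iA_j)$, we obtain
\begin{equation}\label{mono}
\langle M_i,X_j\rangle+\theta\langle X_i,M_j\rangle\le\frac{A_i}{A_j}\langle M_i,X_i\rangle+2^{h_j-h_i}\langle M_j,X_j\rangle ,
\end{equation}
where the functions with indices $i$ and $j$ are evaluated at $s$ and $\tau$, respectively. Since $A_i\le A_j$ and $\|X_i'+M_i\|,\|X_j'+M_j\|\le C$, integration proves \eqref{w3}.

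{\it Step 3: Counting dimensions.} By Lemma \ref{fourier}(ii), every good $i$ has a frequency $N_i\ge0$ with $\|\widehat X_i(N_i)\|\ge1/(Cn)$. Let $K=C_1n^3$, with $C_1$ chosen below, and let $\lambda=(C_2n^4)^{-3}$. If $C_2$ is large in terms of $C_1$, then \eqref{w2} gives $4K\le N_i\le C_\kappa Cn2^{i/2}$. Hence the integers
$$d_k=\lfloor\log_2(N_{i_k}/K)\rfloor$$
satisfy $2\le d_k\le i_k/2+O(1)$. In view of \eqref{n0} and \eqref{clock}, Lemma \ref{pack} supplies $m+1$ indices satisfying \eqref{chain}.

Let $k<l$ be two of them, and put $i=i_k$ and $j=i_l$. Since $j-i\ge l-k$, \eqref{chain} implies
$$2^{i-j}N_j\le N_i/2,\qquad N_i\ge K\max\{1,2^{h_j-h_i}\}.$$
For the $m+1$ selected good indices consider the unit vectors
$$v_i^\pm=\widehat X_i(\pm N_i)/\|\widehat X_i(N_i)\|\in\mathbb C^n .$$
By Lemma \ref{fourier}(i) and \eqref{w3}, the Hermitian product of any two different ones has modulus at most $Cn^2/K$. This includes the pairs $v_i^+,v_i^-$, whose frequencies differ by $2N_i$. Choose $C_1$ so that $Cn^2/K<1/(n+1)$. As $2m+1\le n+1$, the Gram matrix of these $2m+2$ vectors is strictly diagonally dominant. They are therefore linearly independent in $\mathbb C^n$, although $2m+2>n$.
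\end{proof}

\begin{remark}
In contrast with the Lyapunov arguments of \cite{THF,BCN,BCF}, a proof of Theorem \ref{main} must use the dimension. Example \ref{exinf} shows that the conclusion fails in $\ell^2$ for every $\beta>\alpha$.
\end{remark}

\section{Divergence above the critical value}

We prescribe a curve, read off $\mu$ from \eqref{FO}, and then construct the operator. Producing an operator from a prescribed orbit by Kirszbraun's theorem is a classical device; see Genel and Lindenstrauss \cite{GL}. For $s<t$ we write $\Delta f=f(t)-f(s)$ and $D=\|\Delta x\|$. All vector-valued functions are given the value $0$ at time $0$.

\begin{lemma}\label{real}
Let $\sigma>1$, $1<q<2$ and $a,C>0$, and let $\mathcal T\subset[1,+\infty)$ be unbounded. Suppose that $x,\mu:\mathcal T\to\R^n$ satisfy $\|x(t)\|=t^\sigma$ and
\begin{equation}\label{pair}
\langle\Delta\mu,\Delta x\rangle\ge aD^2/t,\qquad\|\Delta\mu\|\le Ct^{-1/q}D
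\end{equation}
for all $s<t$ in $\mathcal T\cup\{0\}$. Then there is a $\kappa$-cocoercive $F:\R^n\to\R^n$ with $\zer F=\{0\}$ and $Fx(t)=\mu(t)$ for all large $t\in\mathcal T$. Moreover, $\|\mu(t)\|\ge at^{\sigma-1}$.
\end{lemma}
\begin{proof}
Let $F_0$ be $1/(2\kappa)$ times the projection onto the unit ball. It is $2\kappa$-cocoercive, and $\|\Delta F_0(x)\|\le D/(\kappa t^\sigma)$. Put $G(x(t))=\mu(t)-F_0(x(t))$ and $G(0)=0$. For large $t$, uniformly in $s<t$,
$$\langle\Delta G(x),\Delta x\rangle\ge\frac{aD^2}{2t},\qquad\|\Delta G(x)\|^2=o(1/t)D^2 .$$
After discarding a bounded set of positive times, $G$ is therefore $2\kappa$-cocoercive. Extend it by Lemma \ref{ext}. Then $F=F_0+G$ is $\kappa$-cocoercive, and $\langle Fz,z\rangle>0$ for $z\ne0$. The last assertion follows from \eqref{pair} with $s=0$.
\end{proof}

If $\|x(t)\|=t^\sigma$, then
\begin{equation}\label{radial}
D\ge t^{\sigma-1}(t-s),\qquad
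\Big\langle\Delta\frac xt,\Delta x\Big\rangle\ge\Big(1-\frac1\sigma\Big)\frac{D^2}t,\qquad
\Big\|\Delta\frac xt\Big\|\le\frac{2D}t .
\end{equation}
The first inequality follows from $D\ge t^\sigma-s^\sigma$, and it implies the third. For the second, note that $x(t)/t=\|x(t)\|^{-1/\sigma}x(t)$. The Jacobian of $z\mapsto\|z\|^{-1/\sigma}z$ is at least $(1-1/\sigma)t^{-1}Id$ for $0<\|z\|\le t^\sigma$.

\begin{theorem}\label{div}
Let $n\ge4$ and $\beta>\beta_n$. There are a maximally $\rho$-comonotone operator on $\R^n$ with a unique zero and a trajectory of \eqref{DS} such that $\|x(t)\|\to+\infty$ and $\|\mu(t)\|\to+\infty$.
\end{theorem}
\begin{proof}
Since $2c-1<(c-1)2^m$, we can choose $\sigma\in(1,c)$ and $q\in(1,2)$ with
\begin{equation}\label{reuse}
\sigma q-1<(\sigma-1)q^m .
\end{equation}
We shall take $\delta\in(0,1)$ small and then $t_1$ large, and work on $[t_1,+\infty)$. Constants $C$ and $O(\cdot)$ are independent of $\delta$ and $t_1$. Constants $C_\delta$ may depend on $\delta$.

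{\it Step 1: The curve.} Fix smooth nondecreasing functions $\psi$ and $g$ such that $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,+\infty)$, $g(v)=v$ near $0$, and $g=\pi/2$ on $[2,+\infty)$. The function $\phi(v)=g(\delta^2\psi(v)e^{\delta v})$ vanishes for $v\le0$ and equals $\pi/2$ for $v\ge L$, where $L=L(\delta)$. It satisfies
\begin{equation}\label{phi}
|\phi'|+|\phi''|+|\phi'''|\le C\delta,\qquad0\le\phi'(v)\le C\delta\big(\phi(v)+\delta e^{-v}\big).
\end{equation}

Identify $\mathbb C^m$ with a subspace of $\R^n$, and let $e_l$ be its standard basis vector with index $l$ modulo $m$. Put $T_l=q^l$, $\omega_l=\delta^{-1}e^{-T_l}$ and
\begin{gather*}
\chi_l(v)=\sin\phi(v-T_l)\,\cos\phi(v-T_{l+1}),\qquad r_l(t)=t^\sigma\chi_l(\log t),\\
z_l(t)=r_l(t)e^{\ii\omega_lt}e_l,\qquad x(t)=\sum_lz_l(t).
\end{gather*}
The support of $\chi_l$ lies in $[T_l,T_{l+1}+L]$. For large $t$, at most two of the $z_l$ are nonzero somewhere on $[t/2,t]$. Their indices are consecutive, so they take values in orthogonal planes, and $\|x(t)\|=t^\sigma$. On the support of $z_l$ we have
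\begin{equation}\label{freq}
\frac1{\delta t}\le\omega_l\le C_\delta t^{-1/q},\qquad
(\chi_l')_+\le C\delta\Big(\chi_l+\frac1{\omega_lt}\Big),
\end{equation}
where the last inequality comes from \eqref{phi}. Here and below, $\chi_l$ and $\chi_l'$ are evaluated at $\log t$.

{\it Step 2: The residual.} Let $\tilde u=\sum_lbz_l/(\ii\omega_lt)$. Then
$$\tilde u=O(\delta t^\sigma),\qquad\dot{\tilde u}=\frac btx+O(\delta t^{\sigma-1}).$$
Let $u$ solve $\dot u=\frac bt(x-u)$ with $u(t_1)=\tilde u(t_1)$. The difference $w=u-\tilde u$ satisfies $\dot w=-\frac btw+O(\delta t^{\sigma-1})$, whence $\|w\|+t\|\dot w\|\le C\delta t^\sigma$.

Call a Lipschitz function $f$ \emph{slow} if $\|f\|+t\|\dot f\|\le C\delta t^{\sigma-1}$; Lipschitz continuity is meant locally. Thus $w/t$ is slow. Considering $s\ge t/2$ and $s<t/2$ separately, we see from \eqref{radial} that a slow function satisfies
\begin{equation}\label{slow}
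\|\Delta f\|\le C\delta D/t .
\end{equation}

Define $\mu=-\dot x+\frac ct(x-u)$. Then $\mu=\frac{c-\sigma}{t}x+\mu^1+\mu^2+\mu^3$, where
$$\mu^1=-\sum_l\ii\omega_lz_l,\qquad
\mu^2=-t^{\sigma-1}\sum_l\chi_l'e^{\ii\omega_lt}e_l,\qquad
\mu^3=-\frac ct(\tilde u+w).$$
We shall prove that
\begin{equation}\label{claim}
\langle\Delta\mu^j,\Delta x\rangle\ge-C\delta D^2/t,\qquad\|\Delta\mu^j\|\le C_\delta t^{-1/q}D\qquad(j=1,2,3).
\end{equation}

{\it Step 3: The case $s\ge t/2$.} The relevant components lie in orthogonal planes, so $\|\Delta z_l\|\le D$ and $\langle\Delta\mu^1,\Delta x\rangle=0$. With \eqref{freq}, this proves \eqref{claim} for $j=1$.

Write $\xi_l=|e^{\ii\omega_lt}-e^{\ii\omega_ls}|$. We have $r_l(t)\xi_l\le\|\Delta z_l\|+|\Delta r_l|\le2D$ and $\xi_l\le\omega_l(t-s)$. Hence
$$t^\sigma\Big(\chi_l+\frac1{\omega_lt}\Big)\xi_l\le3D .$$
Consequently, if a scalar function $a$ is slow and $|a|\le C\delta t^{\sigma-1}(\chi_l+1/(\omega_lt))$, then $f=ae^{\ii\omega_lt}$ satisfies \eqref{slow}. By \eqref{freq}, this applies to the terms of $\tilde u/t$, which proves \eqref{claim} for $j=3$. It also applies to $a=t^{\sigma-1}(\chi_l')_+$.

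The remaining terms of $\mu^2$ are $ae^{\ii\omega_lt}e_l$ with the slow function $a=t^{\sigma-1}(\chi_l')_-\ge0$. For them,
\begin{align*}
\langle\Delta(ae^{\ii\omega_lt}e_l),\Delta x\rangle
&=\Delta a\,\Delta r_l+\big(a(t)r_l(s)+a(s)r_l(t)\big)\big(1-\cos\omega_l(t-s)\big)\\
&\ge-C\delta D^2/t .
\end{align*}
Finally, $\|\dot\mu^2\|\le C_\delta t^{\sigma-1-1/q}$. With \eqref{radial}, this completes the proof of \eqref{claim} for $j=2$.

{\it Step 4: The case $s<t/2$, including $s=0$.} Now $D\ge t^\sigma/2$. At both times, $\|\mu^2\|+\|\mu^3\|\le C\delta t^{\sigma-1}$ and $\|\mu^1\|\le C_\delta t^{\sigma-1/q}$. It only remains to estimate
$$\langle\Delta\mu^1,\Delta x\rangle=\sum_{l,l'}(\omega_l-\omega_{l'})\langle\ii z_l(s),z_{l'}(t)\rangle .$$
At most two terms are nonzero. In each of them $l'\ne l$ and $l'\equiv l$ modulo $m$, so $l'\ge l+m$. Such a term has modulus at most $\omega_ls^\sigma t^\sigma$, and
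$$\frac{\omega_ls^\sigma}{t^{\sigma-1}}\le C_\delta\exp\big\{T_l\big(\sigma q-1-(\sigma-1)q^m\big)\big\}.$$
By \eqref{reuse}, this is at most $\delta$ when $t_1$ is large. Thus \eqref{claim} is proved.

For small $\delta$, \eqref{radial} and \eqref{claim} imply \eqref{pair}. Lemma \ref{real} provides $F$ such that $(x,u)$ solves \eqref{FO} for all large $t$. Continue this solution backwards to $t_0$ and apply Proposition \ref{bij}.
\end{proof}

\begin{corollary}
Let $\alpha,\beta>1$. Every trajectory of \eqref{DS} satisfies \eqref{conv}, for every $n$ and every operator satisfying $(H)$, if and only if $\beta\le\alpha+1$.
\end{corollary}
\begin{proof}
We have $\beta_n>\alpha+1$ and $\beta_n\to\alpha+1$. Apply Theorems \ref{main} and \ref{div}. If $n<n_0$, first replace $F$ by $F\times\kappa^{-1}Id$ on $\R^n\times\R^{n_0-n}$ and $x$ by $(x,0)$.
\end{proof}

\section{The discrete algorithm}

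With $\mu_k=\A_\eta x_k$, the discretization of \eqref{DS} proposed in \cite{THF} is
\begin{equation}\label{alg}
x_{k+1}+\mu_{k+1}=x_k+\Big(1-\frac\alpha k\Big)(x_k-x_{k-1})+\Big(1-\frac\beta k\Big)\mu_k,\qquad k\ge k_0 .
\end{equation}
Each step evaluates $(Id+\A_\eta)^{-1}=\frac{\eta}{\eta+1}Id+\frac1{\eta+1}J^{\A}_{\eta+1}$ once. We fix an integer $k_0>\alpha$ and allow arbitrary $x_{k_0-1}$ and $x_{k_0}$.

\begin{theorem}\label{disc}
After enlarging $n_0(\alpha)$ if necessary, the following statements hold.
\begin{itemize}
\item[(i)] Under $(H)$, if $n\ge n_0$ and $\alpha<\beta<\beta_n$, then every sequence generated by \eqref{alg} satisfies $\dist(x_k,Z)\to0$ and $\|x_k-x_{k-1}\|+\|\mu_k\|=o(k^{-1/2})$.
\item[(ii)] If $n\ge4$ and $\beta>\beta_n$, there are a maximally $\rho$-comonotone operator on $\R^n$ with a unique zero and initial points for which $\|x_k\|\to+\infty$ and $\|\mu_k\|\to+\infty$.
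\end{itemize}
\end{theorem}
\begin{proof}
Put $v_k=x_k-x_{k-1}$, $p_k=v_k+\mu_k$ and $u_k=x_k-\frac kcp_{k+1}$. Then \eqref{alg} reads $k(p_{k+1}-p_k)=cv_k-\beta p_k$, or equivalently
\begin{equation}\label{FOd}
x_{k+1}-x_k=-\mu_{k+1}+\frac ck(x_k-u_k),\qquad u_{k+1}-u_k=\frac bk(x_k-u_k).
\end{equation}
For $E_k=\|x_k\|^2+\frac cb\|u_k\|^2$ and $\gamma_k=\langle\mu_k,x_k\rangle\ge0$, expanding squares gives
\begin{multline}\label{Ed}
E_{k+1}+2\gamma_{k+1}+\|\mu_{k+1}\|^2\\
=E_k+\frac{2c}k(\|x_k\|^2-\|u_k\|^2)+\frac{c(b+c)}{k^2}\|x_k-u_k\|^2 .
\end{multline}
The last term is at most $(b+c)^2E_k/k^2$.

{\it Step 1: The criterion.} Suppose that $\liminf E_k/k^2=0$, and let $V_k=E_k+\frac{4c}k\|x_k\|^2$. For large $k$, the right-hand side of \eqref{Ed} is at most $(1-c/k)V_k$. In particular, $\|x_{k+1}\|^2\le V_k$. If $V_k\le(ak/(2c))^2$, then \eqref{coer} with $t=k+1$ gives
$$V_{k+1}\le\Big(1-\frac ck\Big)V_k+\frac ck\,4R^2 .$$
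By induction from a suitable index, $\{V_k\}$ is bounded. Hence $p_k=O(1/k)$. Monotonicity now yields
\begin{gather*}
\dist(x_{k+1},Z)^2+\|\mu_{k+1}\|^2\le\big(\dist(x_k,Z)+\|p_{k+1}\|\big)^2,\\
\|v_{k+1}\|\le\|v_k+p_{k+1}-p_k\|\le(1+c/k)\|v_k\|+O(k^{-2}).
\end{gather*}
As in Theorem \ref{trap}, the first inequality gives $\dist(x_k,Z)\to0$ and $\sum_{k/2\le l\le k}\|v_l\|^2\to0$. The second then gives the rate.

{\it Step 2: Proof of (i).} By \eqref{Ed}, there is $C_0=C_0(\alpha)>0$ such that $\mathcal E_k=e^{C_0/k}k^{-2c}E_k$ satisfies
\begin{equation}\label{Ed2}
\mathcal E_{k+1}+(k+1)^{-2c}\Big(2\gamma_{k+1}+\|\mu_{k+1}\|^2+\frac{2c}k\|u_k\|^2\Big)\le\mathcal E_k .
\end{equation}
Suppose that $\liminf E_k/k^2>0$, so that $c\ge1$, and put $A_i=2^{ci}\mathcal E_{2^i}^{1/2}$. Step 1 of the proof of Theorem \ref{main} applies unchanged. Its Step 3 gives a contradiction once \eqref{w1}--\eqref{w3} are verified.

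Interpolate $x_k$ and $u_k$ linearly. On $(k,k+1)$ set $\mu(t)=\mu_{k+1}$ and $x^+(t)=x_{k+1}$. Define $X_i,U_i,M_i$ as before, and let $X_i^+(s)=x^+(2^is)/A_i$. For a good $i$ and $2^i\le k\le2^{i+1}$, \eqref{Ed2} gives $\frac12e^{-C_0/k}\le E_k/A_i^2\le16$. By \eqref{FOd}, the functions $X_i$, $U_i$, $U_i'$ and $X_i'+M_i$ are bounded by $C$. If $i_0$ is large, summing \eqref{Ed2} gives
$$\int_1^2\big(\langle M_i,X_i^+\rangle+2^{-i}\|M_i\|^2+\|U_i\|^2\big)\le C\lambda .$$
The interpolation mesh is $2^{-i}$ and $\|X_i'\|_{L^2}\le C2^{i/2}$. Therefore
$$\|X_i-X_i^+\|_{L^2}+\Big\|X_i-U_i-\frac sbU_i'\Big\|_{L^2}\le C2^{-i/2}.$$
For large $i_0$ this is at most $\lambda$, and \eqref{w1} and \eqref{w2} follow as before.

Inequality \eqref{mono} holds with $X_i^+,X_j^+$ in place of $X_i,X_j$. Replacing them by $X_i,X_j$ on its left-hand side causes an error whose $L^1$ norm is at most
$$\|M_i\|_{L^2}\|X_j-X_j^+\|_{L^2}+2^{i-j}\|M_j\|_{L^2}\|X_i-X_i^+\|_{L^2}\le C2^{(i-j)/2}\le C .$$
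This proves \eqref{w3}, and hence (i).

{\it Step 3: Proof of (ii).} Use the notation of the proof of Theorem \ref{div}, with $t_1$ an integer. Put $x_k=x(k)$ and $u_{t_1}=\tilde u(t_1)$, and define $u_k$ and $\mu_k$ for $k>t_1$ by \eqref{FOd}. For large $t_1$, the sequence $w_k=u_k-\tilde u(k)$ satisfies $w_{k+1}-w_k=-\frac bkw_k+O(\delta k^{\sigma-1})$. Hence $w_{k-1}/(k-1)$ is slow, with differences in place of derivatives, and it satisfies \eqref{slow}.

With $\zeta=\frac ct(x-\tilde u)$, we have
$$\mu_k=\big[\zeta(k)-\dot x(k)\big]-\frac{cw_{k-1}}{k-1}+\big[\zeta(k-1)-\zeta(k)\big]+\big[\dot x(k)-x(k)+x(k-1)\big].$$
The first bracket differs from the continuous residual $\mu(k)$ by a slow function. The second is slow for large $t_1$, because $\|\dot\zeta\|\le C_\delta t^{\sigma-1-1/q}$, $\|\ddot\zeta\|\le C_\delta t^{\sigma-1-2/q}$ and $q<2$. The third is the value at $t=k$ of
$$\sum_l(\ii\omega_l-1+e^{-\ii\omega_l})z_l(t)+\sum_l\big[\dot r_l(t)-(r_l(t)-r_l(t-1))e^{-\ii\omega_l}\big]e^{\ii\omega_lt}e_l .$$
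The second sum is slow for the same reason: it is bounded by $C_\delta t^{\sigma-1-1/q}$, and its derivative by $C_\delta t^{\sigma-1-2/q}$. The coefficients in the first sum are $O(\omega_l^2)=o(1/t)$. This sum therefore satisfies \eqref{slow}, by $\|\Delta z_l\|\le D$ if $s\ge t/2$, and by $D\ge t^\sigma/2$ otherwise.

Thus \eqref{pair} holds at integer times when $\delta$ is small. By Lemma \ref{real}, $\{x_k\}$ satisfies \eqref{alg} for a suitable operator and all large $k$. Since $k_0>\alpha$, the recurrence can be solved backwards to $x_{k_0-1}$.
\end{proof}

\section{Examples}\label{sec:ex}

The first two examples show that linear operators do not detect the critical value.

\begin{example}
Let $F$ be linear on $\R^n$ with a unique zero, as in both test problems of \cite{THF}. Then $\langle Fz,z\rangle\ge\kappa\|Fz\|^2\ge a\|z\|^2$ for some $a>0$. By \eqref{E1}, $\dot E\le0$ for $t\ge c/a$. Theorem \ref{trap} gives convergence for every $\beta>\alpha$.
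\end{example}

\begin{example}\label{exinf}
On $\ell^2(\mathbb C)$ let $F$ be diagonal with entries $\zeta_k=1/(\kappa-\ii k)$. It is injective and $\kappa$-cocoercive. Let $\Phi(t)$ be diagonal with entries $M(\beta,\alpha,-\zeta_kt)$, where $M$ is Kummer's function. By Kummer's equation, $\Phi(\cdot)v$ solves \eqref{DS} for every $v$.

Suppose that $\beta>\alpha$. As $\tau\to+\infty$, we have $|M(\beta,\alpha,-\ii\tau)|\sim\tau^{\beta-\alpha}\Gamma(\alpha)/\Gamma(\beta)$ \cite[\S13.7]{DLMF}. Since $k\zeta_k\to\ii$, the operators $\Phi(t)$, $t\ge t_0$, are not uniformly bounded. By the Banach--Steinhaus theorem, some trajectory is unbounded.
\end{example}

For $n=2$ and $n=3$, formula \eqref{crit} would give $+\infty$. The last example shows that this is wrong, so some restriction on $n$ is necessary in Theorem \ref{main}.

\begin{example}
In $\mathbb C$, the functions $x(t)=t^z$ and $\mu(t)=\zeta x(t)/t$ satisfy the differential equation in \eqref{DS} when
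$$z=2+\ii\nu,\qquad\zeta=-\frac{z(z+\alpha-1)}{z+\beta-1}.$$
Fix a large $\nu$. Then $|\operatorname{Im}\zeta|<\frac14\operatorname{Re}\zeta$ for all sufficiently large $\beta$, and \eqref{radial} with $\sigma=2$ gives \eqref{pair}. Lemma \ref{real} yields a planar operator with a unique zero and a divergent trajectory.
\end{example}

\section{Concluding remarks}

For all sufficiently large $n$, the system \eqref{DS} and the algorithm \eqref{alg} have the critical value $\beta_n=\alpha+1+1/(2^{\lfloor n/2\rfloor}-2)$ on $\R^n$, independently of $\rho$ and $\eta$. This is a threshold for convergence. We do not claim the accelerated rate $o(1/t)$ in the enlarged range. The number $n_0(\alpha)$ produced by \eqref{n0} is large, and we have not optimized it. The exact threshold in small dimensions, the endpoint $\beta=\beta_n$, and unbounded solution sets are not settled here.

\end{document}
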